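# Estimating Unconfirmed Transmission in Networked SEIR Models with Unknown Reciprocal Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time networked SEIR models in which unconfirmed cases are infectious and unobserved, and the contact and transportation networks are unknown. We assume that the networks are constant, reciprocal, and have bounded row sums, and that every infection is eventually confirmed, at a known rate. We give a closed-form estimator of the share of transmission that occurs before confirmation, using the confirmed and removed counts of one complete outbreak. In the stochastic model with $n$ nodes and total population $N$, its error on large outbreaks is of order at most $N^{-1/2}+(n/N)\log(2N/n)$ plus the importation per capita, uniformly over all such networks. When the first term dominates, knowing the networks and the hidden states would not improve this order. For the deterministic model with general generation times, we give a necessary and sufficient condition for two generation-time distributions to be distinguishable uniformly over reciprocal networks under small unknown importation. Without reciprocity, no two are.

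## I. Introduction

Whether isolating confirmed cases can stop an epidemic depends on the share $\theta$ of transmission that takes place before a case is detected [1]. Surveillance records confirmations county by county, but it does not record who caused them. Vrabac, Stern, and Paré [2] proposed a networked SEIR model, with transportation layers, that gives unconfirmed and confirmed cases separate infection rates. They found necessary and sufficient rank conditions for recovering these rates when the network and all states are known. In practice the unconfirmed cases are not measured, and the network is available only through proxies.

In this work we show that $\theta$ can be estimated without either. The structural assumption is reciprocity: the total contact of county $i$ with county $j$ equals that of $j$ with $i$. We also assume constant rates, bounded row sums, a fully susceptible initial population, and eventual confirmation of every infection at a known rate. We obtain three results.

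1. Reciprocity yields a conservation law from which the network cancels. It expresses $\theta$ as a ratio of signed areas enclosed by observed curves. Up to importation, the denominator is bounded below in terms of the attack rate, so no rank, connectivity, or genericity condition is needed (Theorems 1, 2, and 4).
2. In the stochastic model, the error on large outbreaks is $O(N^{-1/2})$ on every such network, provided that $n\log(2N/n)$ and the expected number of importations are $O(\sqrt N)$. An estimator that is given the network and all hidden states cannot do better in order (Theorems 5 and 6).
3. In the deterministic model with small unknown importation, independent generation times $\tau,\tau'$ with exponential tails can be distinguished uniformly over reciprocal networks if and only if $\tau-\tau'$ is not symmetric about zero. If directed networks are allowed, no two generation times, and no two values of $\theta$, can be so distinguished (Theorem 7).

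Previous work has analyzed networked SIR models [3] and has inferred undocumented transmission from measured mobility [4]. For a fixed number of groups, contact rates can be estimated by likelihood and martingale methods [5]. For large networks, reconstruction is ill-conditioned, as shown for SIS models numerically in [6] and rigorously in [7]. Those papers show that prediction is nevertheless possible, but they do not recover the transmission mechanism. Ignoring the spatial structure can bias estimates [8]. The closest idea to ours is due to Wallinga, van Boven, and Lipsitch [9], who use reciprocity to obtain the leading eigenvectors of an unknown next-generation matrix from early incidence. We apply reciprocity to the whole nonlinear outbreak and obtain error bounds whose constants do not depend on the network or on how long the outbreak lasts.

Section II introduces the models and Section III analyzes them. Section IV contains the estimation results, and Section V gives examples.

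### A. Notation

Node $i\in[n]$ has population $N_i\ge1$, and $N=\sum_iN_i$. For vectors we write
$$\langle f,g\rangle=\sum_i\frac{N_i}{N}f_ig_i,\qquad \bar f=\langle\mathbf 1,f\rangle .$$
Products, quotients, functions, and inequalities of vectors are entrywise. A nonnegative matrix $K$ is *reciprocal* if $N_iK_{ij}=N_jK_{ji}$ for all $i,j$. It is then self-adjoint for $\langle\cdot,\cdot\rangle$, so its operator norm is at most its largest row sum. In the deterministic results the $N_i$ serve only as known weights, and equal weights give symmetric matrices.

Sequences of vectors are indexed by time $k\ge0$ and vanish for $k<0$. We write $\Delta f^k=f^{k+1}-f^k$ and
$$(f,g)=\sum_k\langle f^k,g^k\rangle,\qquad \|f\|^2=(f,f),\qquad \|f\|_1=\sum_k\langle\mathbf 1,|f^k|\rangle .$$
Convolution is denoted by $*$. The letter $C$ denotes constants that depend only on the numbers $\sigma,\gamma,R$ introduced below.

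## II. Networked SEIR Models

The vectors $s^k,e^k,p^k,r^k$ are the susceptible, infected but unconfirmed, confirmed, and removed levels. Let $c=\mathbf 1-s$ be the cumulative infections, $x=\Delta c$ the incidence, and $y=p+r$ the cumulative confirmations. Then
$$\Delta s^k=-x^k,\qquad \Delta e^k=x^k-\Delta y^k,\qquad \Delta p^k=\Delta y^k-\Delta r^k. \tag{1}$$

### A. Deterministic Model

With the sampling parameter absorbed into the rates, the homogeneous model of [2] is
$$x^k=s^k\iota^k,\qquad \Delta y^k=\sigma e^k,\qquad \Delta r^k=\gamma p^k, \tag{2}$$
where the force of infection is
$$\iota^k=\sum_l\big(\beta^{E,l}A^le^k+\beta^lA^lp^k\big)+b^k=\sigma K^Ee^k+\gamma K^Pp^k+b^k. \tag{3}$$
Here $l$ ranges over the contact network and the transportation networks,
$$K^E=\sum_l\beta^{E,l}A^l/\sigma,\qquad K^P=\sum_l\beta^lA^l/\gamma,$$
and $K=K^E+K^P$. We have added an unknown, nonrandom importation $b^k$, which seeds the outbreak. Put
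$$\Lambda^k=\sum_{j<k}\iota^j,\qquad B^k=\sum_{j<k}b^j,\qquad \eta=\|b\|_1 .$$
The model has *common share* $\theta$ if $K^E=\theta K$. For a single layer, $\theta=(\beta^E/\sigma)/(\beta^E/\sigma+\beta/\gamma)$.

**Assumption 1.** We have $0<\sigma\le1$, $0<\gamma<1$, $s^0=\mathbf 1$, and $e^0=p^0=r^0=\mathbf 0$. The matrices, infection rates, and importation are nonnegative, and $K\mathbf 1+B^\infty\le R\mathbf 1$ for some $R\ge1$. In the deterministic models, $\iota_i^k<1$ for all $i,k$.

**Assumption 2.** The matrices $K^E$ and $K^P$ are reciprocal.

### B. Stochastic Model

We use the standard chain-binomial form [10]. Equations (1) and (3) are kept. Given the history $\mathcal F_k$ up to time $k$, (2) is replaced by the independent draws
$$
\begin{aligned}
N_ix_i^k&\sim\mathrm{Bin}\big(N_is_i^k,\,1-\exp(-\iota_i^k)\big),\\
N_i\Delta y_i^k&\sim\mathrm{Bin}(N_ie_i^k,\sigma),\qquad N_i\Delta r_i^k\sim\mathrm{Bin}(N_ip_i^k,\gamma).
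\end{aligned}\tag{4}
$$
In both models let $\mu^k=\mathbb E[x^k\mid\mathcal F_k]$, so that $\mu^k\le\iota^k$. Define $\xi,\zeta$ by $\xi^0=\zeta^0=\mathbf 0$ and
$$\Delta\xi=\sigma e-\Delta y,\qquad \Delta\zeta=\gamma p-\Delta r,$$
and put $\rho=\|x-\mu\|+\|\Delta\xi\|+\|\Delta\zeta\|$. In the deterministic model $\rho=0$.

**Lemma 1.** *Under Assumption 1, in both models, all levels stay in $[0,1]$, and almost surely $c,y,r$ increase to a common limit $z$. Moreover,*
$$\Lambda=Q+B+W,\qquad Q:=K^Ey+K^Pr,\qquad W:=K^E\xi+K^P\zeta. \tag{5}$$

*Proof.* No step removes more than a compartment holds, and the four levels sum to one. We have $\mathbb E\sum_k\sigma e^k=\mathbb Ey^\infty\le\mathbf 1$ and $\mathbb E\sum_k\gamma p^k=\mathbb Er^\infty\le\mathbf 1$. Hence $e=c-y$ and $p=y-r$ tend to zero. Summing (3) gives (5). ∎

We call $\bar z$ the attack rate.

### C. General Generation Times

Let $w$ be the law of a generation time $\tau\in\{1,2,\dots\}$ with mean $\bar\tau$ and an exponentially decaying tail. The corresponding deterministic model is
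$$x^k=s^k\iota^k,\qquad \iota^k=K(w*x)^k+b^k, \tag{6}$$
with $z=c^\infty$. For this model, Assumption 1 refers only to $s^0,K,b,\iota$, and Assumption 2 means that $K$ is reciprocal.

Model (2) with common share $\theta$ is a special case. There $\tau$ is geometric with parameter $\sigma$, plus, with probability $1-\theta$, an independent geometric variable with parameter $\gamma$. In particular, $\bar\tau=1/\sigma+(1-\theta)/\gamma$.

## III. Analysis of Models

In this section we derive the conservation law, show that it is informative on large outbreaks, and bound its fluctuations. Assumptions 1 and 2 hold throughout the section.

### A. A Conservation Law

For sequences that start at zero and have summable increments, define
$$\Omega(f,g)=(f,\Delta g)-(\Delta f,g).$$
This is the population average of twice the signed area of the polygon with vertices $(f_i^k,g_i^k)$. It is bilinear and antisymmetric.

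**Lemma 2.** *If $A$ is reciprocal, then $\Omega(Af,g)=\Omega(f,Ag)$ and $\Omega(Af,f)=0$. Furthermore,*
$$\Omega(f,g)=\langle f^\infty,g^\infty\rangle-\sum_k\langle\Delta f^k,g^k+g^{k+1}\rangle, \tag{7}$$
$$\Omega(f,g)=\sum_k\langle f^k,\Delta g^k+\Delta g^{k-1}\rangle\quad\text{if }f^\infty=\mathbf 0, \tag{8}$$
$$|\Omega(f,g)|\le\|\Delta f\|_1\quad\text{if }g\text{ is nondecreasing and }g\le\mathbf 1. \tag{9}$$

*Proof.* The first two claims follow from self-adjointness and antisymmetry. Summation by parts gives (7). Applying (7) to $\Omega(g,f)$ gives (8). Finally, (7) equals $\sum_k\langle\Delta f^k,g^\infty-g^k-g^{k+1}\rangle$, and under the hypothesis of (9) the second factor has entries in $[-1,1]$. ∎

For a nonnegative matrix $A$, define
$$D(A)=\sum_k\langle Ap^k,\Delta r^k+\Delta r^{k-1}\rangle\ge0 .$$

**Theorem 1.** *Along every trajectory of either SEIR model,*
$$\Omega(Q,r)=D(K^E),\qquad \Omega(y,Q)=D(K^P). \tag{10}$$

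*Proof.* By Lemma 2, $\Omega(Q,r)=\Omega(K^Ey,r)$ and $\Omega(y,Q)=\Omega(K^Py,r)$. For reciprocal $A$, the relation $y=p+r$ and (8) give $\Omega(Ay,r)=\Omega(Ap,r)=D(A)$. ∎

By (5), $Q$ is the cumulative force of infection up to importation and noise. It can therefore be read from the depletion of susceptibles at each node, without reference to the network. The quantity we will estimate is
$$\theta^*=D(K^E)/D(K). \tag{11}$$
Under a common share, $\theta^*=\theta$. If the layers have different shares, then by linearity $\theta^*$ is their average with weights proportional to $(\beta^{E,l}/\sigma+\beta^l/\gamma)D(A^l)$. If $D(K)=0$, we let $\theta^*$ be the common share when there is one, and any number in $[0,1]$ otherwise.

### B. Large Outbreaks Are Informative

The denominator in (11) would be small if infections arrived at every node as a slow trickle. We now show that a large outbreak on a reciprocal network cannot behave in this way.

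**Lemma 3.** *Let $L=\ell(c)$, where $\ell(0)=0$ and $\ell''\ge1$, or let $L=\Lambda$ in a deterministic model. Then*
$$\bar z^3\le6\,\Omega(c,L)+3\|x\|^2 .$$

*Proof.* In the first case, convexity gives
$$c^k\Delta L^k-x^kL^k\ge x^k\big(c^k\ell'(c^k)-\ell(c^k)\big)\ge\tfrac12x^k(c^k)^2 .$$
In the second case $\Delta\Lambda^k=x^k/s^k$ and $\Lambda^k\le-\log s^k$, so the same inequalities hold with $\ell(t)=-\log(1-t)$ in the middle term. Since $c^k+x^k\le\mathbf 1$,
$$(c^{k+1})^3-(c^k)^3\le3x^k(c^k)^2+3(x^k)^2 .$$
Sum over $k$, average over nodes, and apply Jensen's inequality. ∎

**Lemma 4.** *Along every trajectory of either SEIR model,*
$$|\Omega(c,Q)|+\|x\|^2\le C\big(D(K)+\eta+\rho^2\big).$$

*Proof.* Let $\tilde e,\tilde p$ start at zero and solve
$$\tilde e^{k+1}=(1-\sigma)\tilde e^k+x^k,\qquad \tilde p^{k+1}=(1-\gamma)\tilde p^k+\sigma\tilde e^k .$$
The sequences $e,p$ solve the same recursions with additional inputs $\Delta\xi$ and $\Delta\zeta-\Delta\xi$. Young's convolution inequality gives
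$$\|\tilde e\|+\|\tilde p\|\le C\|x\|,\qquad \|e-\tilde e\|+\|p-\tilde p\|\le C\rho .$$
Thus $e,p,\Delta y,\Delta r$ have norms at most $C(\|x\|+\rho)$. By Lemma 2,
$$|\Omega(c,Q)|=|\Omega(e,K^Ey)+\Omega(e+p,K^Pr)|\le C(\|x\|+\rho)^2 .$$

It remains to bound $\|x\|$. Since $\mu\le\iota\le K(e+p)+b$ and $x\le\mathbf 1$,
$$\|x\|^2\le(x,\iota)+\rho\|x\|\le\eta+\big(x,K(\tilde e+\tilde p)\big)+C\rho\|x\| .$$
The vector $\tilde p^{k+2}$ dominates each of $\sigma x^k$, $(1-\gamma)\sigma\tilde e^k$, and $(1-\gamma)^2\tilde p^k$. As $K$ is nonnegative,
$$\big(x,K(\tilde e+\tilde p)\big)\le C(K\tilde p,\gamma\tilde p)\le C(Kp,\Delta r)+C\rho(\|x\|+\rho).$$
Now $(Kp,\Delta r)\le D(K)$. The term $C\rho\|x\|$ is absorbed into $\|x\|^2/2$ at the cost of a multiple of $\rho^2$. ∎

**Theorem 2.** *The following bounds hold.*

1) *In model (2), $\bar z^3\le C(D(K)+\eta)$.*
2) *In model (6), $\bar z^3\le(3+12\bar\tau R)\|x\|^2+6\eta$.*

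*Proof.* By (9), $|\Omega(c,B)|\le\eta$.

1) Combine Lemmas 3 and 4, using $\Lambda=Q+B$ and $\rho=0$.

2) Here $\Lambda=Kq+B$ with $q=w*c$. We have $\|c-q\|\le\bar\tau\|x\|$ and $\|\Delta q\|\le\|x\|$. By Lemma 2,
$$\Omega(c,Kq)=\Omega(c-q,Kq)\le2\bar\tau R\|x\|^2 .$$
Apply Lemma 3. ∎

Note that $\|x\|^2\le\langle z,\max_kx^k\rangle$. Hence, for a given attack rate and small importation, no reciprocal network obeying the bound $R$ can make the local incidence curves arbitrarily flat.

### C. Stochastic Fluctuations

We now consider model (4). Introductions along weak links occur at random times, so the trajectory need not be close to any deterministic one. We therefore bound the error in (10) directly. Put
$$\nu=\frac nN\log\frac{2N}{n},\qquad \varepsilon=N^{-1/2}+\nu+\eta .$$
Let $\delta=\frac12\exp(-R-1)$, and define $\ell$ on $[0,\infty)$ by
$$\ell(0)=0,\qquad \ell'(0)=1,\qquad \ell''(t)=\max(1-t,\delta)^{-2}. \tag{12}$$
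Then $1\le\ell''\le\delta^{-2}$, and $\ell(t)=-\log(1-t)$ for $t\le1-\delta$.

Set $L=\ell(c)$ and write $L-\Lambda=M+H$, where $M^0=H^0=\mathbf 0$ and
$$\Delta M^k=\Delta L^k-\mathbb E[\Delta L^k\mid\mathcal F_k],\qquad \Delta H^k=\mathbb E[\Delta L^k\mid\mathcal F_k]-\iota^k .$$
With the martingale $G=M+W$, (5) becomes
$$L=Q+B+H+G. \tag{13}$$

**Lemma 5.** *The following estimates hold.*

1) $\mathbb E\rho^2+\mathbb E\|\Delta G\|^2\le Cn/N$.
2) *If $v^k$ is $\mathcal F_k$-measurable and $|v^k|\le\mathbf 1$, then $\mathbb E(\Delta G,v)^2+\mathbb E(\Delta\xi,v)^2\le C/N$.*
3) *With $\lambda_i^k=\Lambda_i^k+1/N_i$, the variable $S=\langle(M^\infty)^2+(G^\infty)^2,\mathbf 1/\lambda^\infty\rangle$ satisfies $\mathbb ES\le C\nu$.*
4) $\mathbb E\|\Delta H\|_1\le Cn/N$.

*Proof.* We have $\iota^k=\mathbb E[\Delta Q^k\mid\mathcal F_k]+b^k$ and $Q+B\le R\mathbf 1$. Hence every stopping time $T$ satisfies
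$$\mathbb E\sum_{k\ge T}\iota_i^k\le R\,\mathbb P(T<\infty). \tag{14}$$
In particular $\mathbb E\Lambda_i^\infty\le R$.

The conditional variances of $x_i^k,\Delta\xi_i^k,\Delta\zeta_i^k$ are at most $\mu_i^k/N_i$, $\sigma e_i^k/N_i$, and $\gamma p_i^k/N_i$. Each of these has expected sum over $k$ at most $1/N_i$. Since $\ell$ is Lipschitz on $[0,1]$, the conditional variance of $\Delta M_i^k$ is at most $C\mu_i^k/N_i$. Reciprocity gives $K^E_{ij}/N_j=K^E_{ji}/N_i\le R/N_i$, and likewise for $K^P$. Therefore
$$\mathrm{Var}(\Delta W_i^k\mid\mathcal F_k)\le\sum_j\frac{(K^E_{ij})^2\sigma e_j^k+(K^P_{ij})^2\gamma p_j^k}{N_j}\le\frac{R\,\iota_i^k}{N_i}. \tag{15}$$
Thus $\Delta M_i^k$ and $\Delta G_i^k$ have conditional variances at most $C\iota_i^k/N_i$.

1) Sum these bounds with weights $N_i/N$.

2) Each of $\Delta M^k,\Delta\xi^k,\Delta\zeta^k$ has conditionally independent centered entries. The pairing of each of these sequences with $v$ therefore has second moment at most $C\sum_i(N_i/N)^2/N_i=C/N$. For $W$, use
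$$(\Delta W,v)=(\Delta\xi,K^Ev)+(\Delta\zeta,K^Pv),$$
where the entries of $K^Ev$ and $K^Pv$ are bounded by $R$.

3) Let $F$ be $M$ or $G$. The sequence $\lambda_i^k$ is nondecreasing and $\lambda_i^{k+1}$ is $\mathcal F_k$-measurable, so
$$\mathbb E\Big[\frac{(F_i^{k+1})^2}{\lambda_i^{k+1}}\,\Big|\,\mathcal F_k\Big]-\frac{(F_i^k)^2}{\lambda_i^k}\le\frac{C\iota_i^k}{N_i\lambda_i^{k+1}}\le\frac C{N_i}\log\frac{\lambda_i^{k+1}}{\lambda_i^k}.$$
Summation, Fatou's lemma, and Jensen's inequality give $\mathbb E[(F_i^\infty)^2/\lambda_i^\infty]\le C\log(1+RN_i)/N_i$. By concavity of the logarithm,
$$\mathbb ES\le C\frac nN\log\Big(1+\frac{RN}{n}\Big)\le C\nu .$$

4) Fix a node $i$ and omit its index from the states. By Taylor's formula, $\mathbb E[\Delta L^k\mid\mathcal F_k]$ differs from $\ell(c^k+\mu^k)-\ell(c^k)$ by at most $C\mu^k/N_i$. Since $1-c^k-\mu^k=s^k\exp(-\iota^k)$, the latter expression lies in $[0,\iota^k]$, and it equals $\iota^k$ when $s^k\exp(-\iota^k)\ge\delta$. Let $T_1$ be the first time this inequality fails. By (14),
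$$\mathbb E\sum_k|\Delta H^k|\le C/N_i+R\,\mathbb P(T_1<\infty).$$

Let $T_2$ be the first $k$ with $\Lambda^{k+1}>R+1$, which is a stopping time. If it is finite, then $\sup_kW^k>1$ by (5). This has probability at most $R^2/N_i$, by (15) and Doob's inequality.

Next, $Y^k=s^k\exp(\Lambda^k)$ satisfies $Y^0=1$ and
$$\Delta Y^k=-\exp(\Lambda^{k+1})(x^k-\mu^k).$$
Stopped at $T_2$, it is a martingale with variance at most $\exp(2R+2)/N_i$. So it falls below $1/2$ with probability at most $C/N_i$.

Outside these two events, $s^k\exp(-\iota^k)=Y^k\exp(-\Lambda^{k+1})\ge\delta$ for all $k$. Hence $\mathbb P(T_1<\infty)\le C/N_i$. Average over nodes. ∎

The boundary term in (7) is the main difficulty. The final size $z$ depends on all of the noise, so $\langle z,G^\infty\rangle$ is not a martingale sum, and the Cauchy–Schwarz inequality bounds it only by $\sqrt{n/N}$. The next lemma improves this without assuming a spectral gap. Its first step adapts the symmetrization used by Brezis and Oswald [11] for sublinear elliptic equations.

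**Lemma 6.** $\mathbb E|\langle z,G^\infty\rangle|\le C\varepsilon$.

*Proof.* Since $\ell(2R)\ge2R^2+1$, the map $u\mapsto\ell^{-1}(Ku+\mathbf 1/N)$ sends $[0,2R]^n$ into itself. Brouwer's theorem gives a nonrandom $u\in(0,2R]^n$ with
$$\ell(u)=Ku+\mathbf 1/N .$$
Let $\chi(t)=\ell(t)/t=\int_0^1\ell'(at)\,da$, so that $\chi'\ge1/2$. Reciprocity and the inequality $2z_iz_j\le z_i^2u_j/u_i+z_j^2u_i/u_j$ give
$$\langle z,Kz\rangle\le\langle z^2,(Ku)/u\rangle\le\langle z^2,\chi(u)\rangle .$$
Also $\langle u,Kz\rangle=\langle Ku,z\rangle\ge\langle zu,\chi(u)\rangle-1/N$. With $d=z-u$, it follows that
$$\langle d,\ell(z)-Kz\rangle\ge\langle zd,\chi(z)-\chi(u)\rangle-\frac1N\ge\frac12\langle z,d^2\rangle-\frac1N. \tag{16}$$

Put
$$X=|\langle d,G^\infty\rangle|,\qquad U=S+\eta+\|\Delta H\|_1+n/N .$$
By (13), $\ell(z)-Kz=B^\infty+H^\infty+G^\infty$. Since $|d|\le2R\mathbf 1$, (16) yields $\langle z,d^2\rangle\le C(X+U)$.

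We next replace the weight $z$ by $\lambda^\infty$. We have $\Lambda^\infty=\ell(z)-M^\infty-H^\infty$ and $2|M^\infty|\le\lambda^\infty+(M^\infty)^2/\lambda^\infty$. Hence
$$\lambda_i^\infty\le Cz_i+2/N_i+2|H_i^\infty|+(M_i^\infty)^2/\lambda_i^\infty ,$$
and so $\langle\lambda^\infty,d^2\rangle\le C(X+U)$. By the Cauchy–Schwarz inequality,
$$X^2\le\langle\lambda^\infty,d^2\rangle S\le C(X+U)U .$$
Thus $X\le CU$, and Lemma 5 gives $\mathbb EX\le C(\nu+\eta)$. Finally, $u$ is bounded and nonrandom, so $\mathbb E|\langle u,G^\infty\rangle|\le CN^{-1/2}$ by part 2) of Lemma 5. ∎

**Theorem 3.** *In model (4), $\mathbb E|\Omega(L-Q,f)|\le C\varepsilon$ for each $f\in\{c,y,r\}$.*

*Proof.* Use (13). By (9) and Lemma 5, the contribution of $B+H$ has expected absolute value at most $\eta+Cn/N$.

For $G$ use (7), whose boundary term is covered by Lemma 6. Write $f^k+f^{k+1}=v^k+\tilde v^k$, where $v^k\in[0,2]^n$ is the conditional mean given $\mathcal F_k$. The remainder $\tilde v$ is $x-\mu$, $-\Delta\xi$, or $-\Delta\zeta$, so $\|\tilde v\|\le\rho$. Lemma 5 gives
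$$\mathbb E|(\Delta G,v)|\le CN^{-1/2},\qquad \mathbb E|(\Delta G,\tilde v)|\le\mathbb E\big[\|\Delta G\|\rho\big]\le Cn/N .\qquad∎$$

## IV. Estimating Model Parameters

The data are the sequences $p$ and $r$ of one complete outbreak. The populations and $\sigma$ are known, and in the stochastic model so is the bound $R$. The estimator does not use $e$, $\gamma$, $b$, the number of layers, or any network.

Given a sequence $F$ that approximates $Q$, define
$$\hat\theta(F)=\frac{\Omega(F,r)_+}{\Omega(F,r)_++\Omega(y,F)_+}, \tag{17}$$
where $t_+=\max(t,0)$ and $0/0=1/2$. We have
$$D(K)(\hat\theta-\theta^*)=\hat\theta D(K^P)-(1-\hat\theta)D(K^E),\qquad 0=\hat\theta\,\Omega(y,F)_+-(1-\hat\theta)\,\Omega(F,r)_+ .$$
Subtracting these and using Theorem 1 gives
$$D(K)\,|\hat\theta(F)-\theta^*|\le\max_{f\in\{y,r\}}|\Omega(F-Q,f)|. \tag{18}$$
We build $F$ from the observable sequence
$$\hat c^k=y^k+\Delta y^k/\sigma=c^k-\Delta\xi^k/\sigma. \tag{19}$$

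### A. Deterministic Model

Here $\hat c=c$, so $\Lambda^k=\sum_{j<k}\Delta\hat c^j/(\mathbf 1-\hat c^j)$ is determined by the data.

**Theorem 4.** *Consider model (2) under Assumptions 1 and 2. Then*
$$\bar z^3\,|\hat\theta(\Lambda)-\theta^*|\le C\eta .$$
*If $b$ is known and $D(K)>0$, then $\hat\theta(\Lambda-B)=\theta^*$.*

*Proof.* Since $\Lambda-Q=B$, (18) and (9) give $D(K)|\hat\theta(\Lambda)-\theta^*|\le\eta$. Multiply part 1) of Theorem 2 by $|\hat\theta(\Lambda)-\theta^*|\le1$. The last claim is (18) with $F=Q$. ∎

### B. Stochastic Model

The following is our main result.

**Theorem 5.** *Consider model (4) under Assumptions 1 and 2. Let $\hat\theta=\hat\theta(\ell(\hat c))$, with $\ell$ and $\hat c$ as in (12) and (19). Then*
$$\mathbb E\big[\bar z^3\,|\hat\theta-\theta^*|\big]\le C\Big(\frac1{\sqrt N}+\frac nN\log\frac{2N}n+\eta\Big), \tag{20}$$
*where $C$ depends only on $\sigma,\gamma,R$. In particular, for all $a,t>0$,*
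$$\mathbb P\big(\bar z\ge a,\ |\hat\theta-\theta^*|>t\big)\le\frac{C\varepsilon}{a^3t}.$$

*Proof.* Let $\hat L=\ell(\hat c)$. The sequence $\hat L-L$ vanishes at $k=0$ and for all large $k$. By (19) and Taylor's formula,
$$\big|\hat L^k-L^k+\ell'(c^k)\Delta\xi^k/\sigma\big|\le C(\Delta\xi^k)^2 .$$
For $f\in\{y,r\}$, apply (8) to $\Omega(\hat L-L,f)$. The vector $\Delta f^k+\Delta f^{k-1}$ lies in $[0,1]^n$. Write it as its conditional mean $v^k$ given $\mathcal F_k$ plus a remainder, where the sequence of remainders has norm at most $\rho$. Then
$$|\Omega(\hat L-L,f)|\le\sigma^{-1}\big|(\Delta\xi,\ell'(c)v)\big|+C\rho^2 .$$
By Lemma 5, the right side has expectation at most $C\varepsilon$. Together with Theorem 3 and (18), this gives
$$\mathbb E\big[D(K)\,|\hat\theta-\theta^*|\big]\le C\varepsilon .$$

By Lemmas 3 and 4,
$$\bar z^3\le C\big(D(K)+\eta+\rho^2\big)+6|\Omega(L-Q,c)| .$$
Multiply by $|\hat\theta-\theta^*|\le1$ and take expectations, using Lemma 5 and Theorem 3. This proves (20), and Markov's inequality gives the second claim. ∎

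The bound is $O(N^{-1/2})$ when $n\log(2N/n)$ and $N\eta$ are $O(\sqrt N)$. The number of unknown network entries may then be of order $N/\log^2N$. The next result shows that knowing them would not improve the order on any network where a large outbreak has appreciable probability.

**Theorem 6.** *Fix $\sigma,\gamma,K,b$, and the populations as in Assumption 1, and let $\mathbb P_\theta$ be the law of model (4) with common share $\theta$. Suppose that $\kappa=\mathbb P_{1/2}(\bar z\ge a)>0$, and put $t=\kappa/(6\sqrt{RN})$. Every estimator $\tilde\theta$, even one that uses $K$, $b$, and all states, satisfies*
$$\max_{\theta\in\{1/2,\,1/2+t\}}\mathbb P_\theta\big(\bar z\ge a,\ |\tilde\theta-\theta|\ge t/2\big)\ge\kappa/4 .$$

*Proof.* Fix a node, a time, and a history. Let $\iota,\iota'$ be the forces of infection under the two shares, and let $f$ be the corresponding entry of $K(\sigma e^k+\gamma p^k)$. Since $t\le1/6$,
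$$|\iota-\iota'|\le tf,\qquad \iota\ge f/2,\qquad \iota'\ge f/3 .$$
A susceptible is infected when a Poisson variable with mean $\iota$ is positive. Its contribution to the Kullback–Leibler divergence is therefore zero if $f=0$, and otherwise at most
$$\iota\log(\iota/\iota')-\iota+\iota'\le(\iota-\iota')^2/\iota'\le6t^2\iota .$$
The other transitions have the same conditional laws under both shares. By the chain rule and (14), the total divergence is at most $6RNt^2$. Pinsker's inequality bounds the total variation distance by $t\sqrt{3RN}\le\kappa/2$. Hence
$$\mathbb P_{1/2}\big(\bar z\ge a,\ \tilde\theta\ge\tfrac{1+t}2\big)+\mathbb P_{1/2+t}\big(\bar z\ge a,\ \tilde\theta<\tfrac{1+t}2\big)\ge\kappa/2 .\qquad∎$$

### C. General Generation Times

We now determine which generation times can be told apart when the network is unknown. Fix $R\ge3$. Call two laws $w,w'$ *confusable* if there is an $a>0$ with the following property. For every $\eta_0>0$, some trajectory on finitely many nodes has $\bar z\ge a$ and solves (6) for two triples $(w,K,b)$ and $(w',K',b')$ that satisfy Assumption 1, with $\|b\|_1,\|b'\|_1\le\eta_0$.

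**Theorem 7.** *Let $\tau,\tau'$ be independent generation times with exponentially decaying tails and laws $w,w'$.*

1) *If $K$ and $K'$ are both required to be reciprocal, then $w,w'$ are confusable if and only if $\tau-\tau'$ and $\tau'-\tau$ have the same law.*
2) *If $K'$ is not required to be reciprocal, then $w,w'$ are always confusable, even with $K$ reciprocal.*

*Proof.* We first prove necessity in 1). One construction then gives both remaining claims.

*Necessity.* In this step hats denote Fourier transforms in time, and $\langle\cdot,\cdot\rangle$ is the Hermitian product. Suppose that $\tau-\tau'$ is not symmetric. Then
$$\psi(\omega)=\mathrm{Im}\big(\hat w(\omega)\overline{\hat w'(\omega)}\big)=\mathbb E\sin\big(\omega(\tau-\tau')\big)$$
is real analytic and not identically zero, so it is nonzero almost everywhere.

Consider a trajectory that solves both models. By reciprocity, $m=\langle K\hat x,\hat x\rangle$ and $m'=\langle K'\hat x,\hat x\rangle$ are real. Since $|\hat x|\le\mathbf 1$, we have $|m|\le R$, and by (6) both $\hat wm$ and $\hat w'm'$ lie within $\eta_0$ of $\langle\hat\iota,\hat x\rangle$. Multiplying their difference by $\overline{\hat w'}$ and taking imaginary parts gives $|\psi m|\le2\eta_0$. By Parseval's identity,
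$$\|x\|^2\le(\iota,x)\le\eta_0+\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big(R,\frac{2\eta_0}{|\psi(\omega)|}\Big)\,d\omega .$$
The right side does not depend on the networks and tends to zero with $\eta_0$. By part 2) of Theorem 2, so does $\bar z$. Hence $w,w'$ are not confusable.

*Two spatial kernels.* Let $\check w'$ be the law of $-\tau'$, and let $u$ be uniform on $\{-1,0,1\}$. Define laws on $\mathbb Z$ by
$$J=u*w'*\check w',\qquad J'=u*w*\check w',\qquad \phi=J*w=J'*w' .$$
The law $J$ is symmetric, and $J'$ is symmetric whenever $\tau-\tau'$ is. The law $\phi$ has mean $\bar\tau>0$, exponential tails, and atoms of size at most $1/3$.

*A traveling wave.* We use exponential barriers of the kind used by Diekmann [12], together with a fixed-point argument. In this step sequences are scalar and indexed by $\mathbb Z$.

The function $\Phi(t)=\sum_j\phi_j\exp(-tj)$ has $\Phi(0)=1$ and $\Phi'(0)<0$. Choose $t>0$ so small that $R_1=1/\Phi(t)\le3/2$ and $R_1\Phi(2t)<1$. Then choose $A\ge1$ with $R_1\Phi(2t)(A+1)\le A$. Let $\mathcal S$ be the set of sequences $v$ with values in $[0,1/2]$ whose partial sums $V^k=\sum_{j<k}v^j$ satisfy
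$$\exp(tk)-A\exp(2tk)\le V^k\le\exp(tk). \tag{21}$$
This set is convex, and it contains the sequence with $V^k=\min(\exp(tk),1/2)$. It is compact in the product topology, because the bound $v^j\le\exp(t(j+1))$ makes the partial sums continuous.

For $v\in\mathcal S$ put
$$F^k=1-\prod_{j<k}(1-v^j),\qquad f=\Delta F,\qquad \mathcal Tv=R_1\,\phi*f .$$
Since $\sum_kf^k\le1$, we have $0\le\mathcal Tv\le R_1/3\le1/2$. The inequalities $V^k-(V^k)^2/2\le F^k\le V^k$ give
$$\exp(tk)-(A+1)\exp(2tk)\le F^k\le\exp(tk).$$
The partial sums of $\mathcal Tv$ are $R_1\phi*F$, and they satisfy (21) by the choice of $R_1$ and $A$. So $\mathcal T$ maps $\mathcal S$ into itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives $v\in\mathcal S$ with $v=R_1\phi*f$. By (21), $v\ne0$, so $F^\infty>0$.

*Finite networks.* Take $n$ nodes of equal population, and put $\alpha_i=1-F^{-i}\in(0,1]$. Starting from $s^0=\mathbf 1$, prescribe $\iota_i^k=v^{k-i}$ for $k\ge0$. Then $x_i^k=f^{k-i}/\alpha_i$. Define
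$$K_{ij}=R_1\alpha_i\alpha_jJ_{j-i},\qquad K'_{ij}=R_1\alpha_i\alpha_jJ'_{j-i}.$$
We have
$$\big(K(w*x)^k\big)_i=R_1\alpha_i\sum_{j\in[n]}\sum_{l\le k}J_{j-i}\,w_l\,f^{k-l-j}\le R_1(\phi*f)^{k-i}=\iota_i^k .$$
Thus $b=\iota-K(w*x)$ is nonnegative, (6) holds, and $K\mathbf 1+B^\infty\le2R_1\mathbf 1\le R\mathbf 1$. Moreover,
$$\|b\|_1\le R_1F^\infty-\frac{R_1}n\sum_{i,j\in[n]}\alpha_iJ_{j-i}\big(F^\infty-F^{-j}\big).$$
For each fixed $d$, all but $3d$ of the indices $i$ have a sum over $j$ of at least
$$(1-F^{-d})(F^\infty-F^{-d})\sum_{|j|\le d}J_j ,$$
and this tends to $F^\infty$ as $d\to\infty$. Hence $\|b\|_1\to0$ as $n\to\infty$, while $\bar z\to F^\infty>0$.

The same argument applies to $w'$, $K'$, and $b'=\iota-K'(w'*x)$, with the same trajectory. The matrix $K$ is reciprocal, and $K'$ is reciprocal when $\tau-\tau'$ is symmetric. This proves sufficiency in 1), and also 2). ∎

In model (2), the incidence and the rates $\sigma,\gamma$ determine all four states. Part 2) therefore shows that Theorem 4 has no analogue for general directed networks: shares $0$ and $1$ can produce identical large outbreaks, even when $e$ is observed. These examples have growing $n$ and small unknown importation. They do not exclude identification on a fixed small network, or from the fluctuations of the stochastic model.

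## V. Examples

In this section we illustrate the assumptions and results of Sections III and IV analytically.

*Commuting and travel.* Suppose that residents of node $i$ spend a fraction $T_{ia}$ of their time at site $a$, which may be a county or a vehicle. Mixing at each site gives
$$A_{ij}=\sum_a\frac{\beta_aT_{ia}T_{ja}N_j}{\sum_mT_{ma}N_m}.$$
This matrix is reciprocal for any site rates $\beta_a\ge0$. Assumption 2 therefore holds for any number of such layers, with separate site rates for unconfirmed and confirmed cases. It also holds, with equal weights, for the county adjacency matrix used in [2]. The rates simulated there, $(\beta^E,\beta,\sigma,\gamma)=(0.04,0.06,0.4,0.3)$, correspond to $\theta=1/3$.

*Approximate reciprocity.* Consider model (2) with a common share and an arbitrary $K$ satisfying Assumption 1. Define a reciprocal matrix $\tilde K$ by $N_i\tilde K_{ij}=\min(N_iK_{ij},N_jK_{ji})$, and count the force of infection due to $K-\tilde K$ as importation. Theorem 4 gives
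$$\bar z^3\,|\hat\theta(\Lambda)-\theta|\le C\Big(\eta+\frac1{2N}\sum_{i,j}|N_iK_{ij}-N_jK_{ji}|\Big).$$

*Cancelled flights.* Suppose that the common share $\theta$ is known in the deterministic model, and put $q=\theta y+(1-\theta)r$. Add a layer with an unknown rate $\check\beta$ and a known, nonincreasing schedule of reciprocal matrices $\check A^k$, so that $\iota^k=(K+\check\beta\check A^k)\Delta q^k+b^k$. Lemma 2 eliminates the unknown reciprocal matrix $K$ and gives
$$\Big|\,\Omega(\Lambda,q)-\check\beta\sum_{j<k}\big\langle(\check A^j-\check A^k)\Delta q^j,\Delta q^k\big\rangle\Big|\le\eta .$$
The sum is observable and has nonnegative terms. When it is positive, it determines $\check\beta$ with error at most $\eta$ divided by the sum.

*Mean and variance.* If two generation times have different means, their difference is not symmetric. By Theorem 7, they are not confusable on reciprocal networks. The same is false for variances, since $\tau\equiv2$ is confusable with $\tau'$ uniform on $\{1,2,3\}$.

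## VI. Conclusion

On reciprocal networks, the share of transmission that precedes confirmation can be estimated from the confirmed and removed counts of one large outbreak, without knowing or reconstructing the network. When the nodes and importations are not too numerous, the error has the optimal order $N^{-1/2}$. For the deterministic model, we characterized the generation times that can be distinguished uniformly over such networks and showed that reciprocity cannot simply be dropped.

The guarantees require constant rates, a complete outbreak, and eventual confirmation of every infection at a known rate. We have not determined whether the term $(n/N)\log(2N/n)$ is necessary, or whether $\sigma$ and a never-confirmed fraction can be estimated with the same uniformity. The estimator also remains to be tested on data.

## References

[1] C. Fraser, S. Riley, R. M. Anderson, and N. M. Ferguson, "Factors that make an infectious disease outbreak controllable," *Proc. Natl. Acad. Sci. USA*, vol. 101, pp. 6146–6151, 2004.

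[2] D. Vrabac, R. Stern, and P. E. Paré, "Analysis and estimation of networked SIR & SEIR models with transportation networks," arXiv:2011.11739, 2020.

[3] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annual Reviews in Control*, vol. 44, pp. 116–128, 2017.

[4] R. Li, S. Pei, B. Chen, Y. Song, T. Zhang, W. Yang, and J. Shaman, "Substantial undocumented infection facilitates the rapid dissemination of novel coronavirus (SARS-CoV-2)," *Science*, vol. 368, pp. 489–493, 2020.

[5] T. Britton, "Estimation in multitype epidemics," *J. Royal Statistical Society B*, vol. 60, pp. 663–679, 1998.

[6] B. Prasse and P. Van Mieghem, "Network reconstruction and prediction of epidemic outbreaks for NIMFA processes," arXiv:1811.06741, 2018.

[7] D. Keliger and I. Horváth, "Why is it easier to predict the epidemic curve than to reconstruct the underlying contact network?" arXiv:2506.00059, 2025.

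[8] P. Birello, M. Re Fiorentin, B. Wang, V. Colizza, and E. Valdano, "Estimates of the reproduction ratio from epidemic surveillance may be biased in spatially structured populations," arXiv:2307.13798, 2023.

[9] J. Wallinga, M. van Boven, and M. Lipsitch, "Optimizing infectious disease interventions during an emerging epidemic," *Proc. Natl. Acad. Sci. USA*, vol. 107, pp. 923–928, 2010.

[10] P. E. Lekone and B. F. Finkenstädt, "Statistical inference in a stochastic epidemic SEIR model with control intervention: Ebola as a case study," *Biometrics*, vol. 62, pp. 1170–1177, 2006.

[11] H. Brezis and L. Oswald, "Remarks on sublinear elliptic equations," *Nonlinear Analysis*, vol. 10, pp. 55–64, 1986.

[12] O. Diekmann, "Thresholds and travelling waves for the geographical spread of infection," *J. Mathematical Biology*, vol. 6, pp. 109–130, 1978.
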